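\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\LP}{\underline{f}_{\mathrm{LP}}}
\newcommand{\SDP}{\underline{f}_{\mathrm{SDP}}}

\title{A sharp comparison of the RLT and Lasserre hierarchies for the generalized moment problem over the simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generalized moment problem (GMP) over the simplex can be relaxed by the linear RLT hierarchy of Kirschner and de Klerk or, after the substitution $x_i=z_i^2$, by the Lasserre hierarchy over the sphere. We determine which Lasserre level is needed to match RLT level $r$ on every instance. For data of fixed degree $d$ in $n$ variables the answer is $\Theta(\min\{r,\sqrt{nr}\})$, with constants depending only on $d$. The only exceptions are the classical cases in which all nonnegative even forms are sums of squares. The comparison has no error term and does not require a dual optimal solution. In terms of certificates, every P\'olya certificate of degree $r$ for a form of degree $d$ can be replaced by an exact sum of squares certificate of degree $O(\sqrt{nr})$, even if the form has zeros. Consequently, the order of convergence of the Lasserre hierarchy is at least twice that of the RLT hierarchy on each instance. The main tool is a family of nonnegative entire functions of exponential type whose low-order moments are exactly those of the Poisson distribution.
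\end{abstract}

\section{Introduction}

Let $\Delta_{n-1}=\{\x\in\R^n_+ : x_1+\dots+x_n=1\}$, and let $\mathcal M(\Delta_{n-1})_+$ be the cone of positive finite Borel measures on it. Given forms $f_0,\dots,f_m$ of degree $d\ge1$ and real numbers $b_1,\dots,b_m$, we study the generalized moment problem (GMP)
\begin{equation}\label{gmp}
\mathrm{val}:=\inf_{\mu\in\mathcal M(\Delta_{n-1})_+}\Big\{\int f_0\,\mathrm d\mu \;:\; \int f_i\,\mathrm d\mu=b_i\ \ (1\le i\le m),\ \int\mathrm d\mu\le1\Big\}.
\end{equation}
All instances are assumed to be feasible. Polynomial optimization, rational optimization and the construction of cubature rules are special cases \cite{KdK}.

Kirschner and de Klerk \cite{KdK} analyze two hierarchies of relaxations. The first is a linear programming hierarchy of Reformulation-Linearization (RLT) type. For $r\ge d$, let $\mathcal L_r$ be the cone of linear functionals $L$ on $\R[\x]_r$ with
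\[
L(\x^\alpha)\ge0\quad(|\alpha|\le r),\qquad L(\x^\alpha)=L\Big(\x^\alpha\sum_{i=1}^nx_i\Big)\quad(|\alpha|\le r-1).
\]
The RLT bound of level $r$ is
\begin{equation}\label{lp}
\LP^{(r)}=\min\{L(f_0): L\in\mathcal L_r,\ L(f_i)=b_i\ (1\le i\le m),\ L(1)\le1\}.
\end{equation}
The second is the Lasserre hierarchy \cite{Las} over the unit sphere. It also applies to \eqref{gmp}, because $\z\mapsto\z^2:=(z_1^2,\dots,z_n^2)$ maps the sphere onto the simplex. For $k\ge d$, let $\mathcal P_k$ be the cone of linear functionals $\Lambda$ on $\R[\z]_{2k}$ with
\[
\Lambda(h^2)\ge0\quad(h\in\R[\z]_k),\qquad \Lambda(h)=\Lambda(h\|\z\|^2)\quad(h\in\R[\z]_{2k-2}).
\]
The Lasserre bound of level $k$ is
\begin{equation}\label{sdp}
\SDP^{(2k)}=\min\{\Lambda(f_0(\z^2)): \Lambda\in\mathcal P_k,\ \Lambda(f_i(\z^2))=b_i\ (1\le i\le m),\ \Lambda(1)\le1\}.
\end{equation}

If the dual of \eqref{gmp} has an optimal solution, these bounds have errors $O(1/r)$ and $O(1/k^2)$, respectively \cite{KdK}. The two estimates come from unrelated Positivstellens\"atze, and they do not say how the bounds compare on a given problem. We ask whether the quadratic gain holds instance by instance. To this end, define
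\[
\kappa_{n,d}(r):=\min\big\{k\ge d:\ \SDP^{(2k)}\ge\LP^{(r)}\text{ for all instances of \eqref{gmp} with these $n$ and $d$}\big\}.
\]
We prove (Theorems \ref{upper} and \ref{lower}) that
\begin{equation}\label{main}
c_d\min\{r,\sqrt{nr}\}\ \le\ \kappa_{n,d}(r)\ \le\ C_d\min\{r,\sqrt{nr}\}\qquad(r\ge d),
\end{equation}
where $c_d,C_d>0$ depend only on $d$. The upper bound always holds. The lower bound holds if $d\ge3$ and $n\ge3$, or if $d=2$ and $n\ge5$. In all other cases $\kappa_{n,d}(r)=d$.

To our knowledge, the best earlier upper bound is $\kappa_{n,d}(r)\le r$. It expresses the fact that even monomials are squares. For $d=2$ it is the inclusion of the polyhedral cones of De Klerk and Pasechnik \cite{dKP} in the cones of Parrilo \cite{Par} of the same level. Laurent \cite{Lau} proved a similar level-by-level comparison for $0/1$ programs.

Much more is known about worst-case errors. For polynomial optimization, Fang and Fawzi \cite{FF} obtained the rate $O(n^2/k^2)$ on the sphere, and Slot \cite{Slot} obtained a quadratic rate on the simplex. For fixed $n$, Blomenhofer et al.\ \cite{Blo} have recently announced the rate $O(1/k^4)$, with formally verified proofs. Results of this kind certify $f+\varepsilon$ for some $\varepsilon>0$, whereas a bound on $\kappa_{n,d}$ requires a certificate for $f$ itself, and $f$ may vanish on faces of the simplex. They also do not predict the answer: equating $1/r$ with $1/k^4$ suggests the order $r^{1/4}$, which \eqref{main} rules out.

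The square root has a precedent in approximation theory. By an inequality of Lorentz \cite{Lor}, a polynomial with nonnegative Bernstein coefficients in degree $r$ varies on the scale $1/\sqrt r$. It can therefore be approximated in degree $O(\sqrt r)$; see Taylor \cite[Lemma 4.2]{Tay} for a simplex of fixed dimension. Our upper bound may be viewed as an exact version of this principle for certificates, with the optimal dependence on the dimension. As in \cite{FF,Slot}, it is proved by means of a kernel made of squares. The new feature is that the kernel reproduces the relevant moments exactly, and so vanishes to the correct order on every face.

\medskip
\textbf{Outline of the paper.} Sections \ref{notation} and \ref{duality} fix notation and turn the question into an inclusion between two cones of forms. The univariate kernel is constructed in Section \ref{kernel}. Section \ref{simulation} proves the upper bound in \eqref{main}, and Section \ref{sharp} proves the lower bound. Section \ref{conclusion} draws consequences for convergence rates and for the copositive cone.

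\subsection{Notation}\label{notation}

We write $\N=\{0,1,2,\dots\}$, and $\R[\x]_t$ for the polynomials of degree at most $t$. The Euclidean norm is $\|\cdot\|$, and ``sos'' means a sum of squares of real polynomials. We use the standard fact that the sos polynomials of bounded degree form a closed cone.

The falling factorial is $(N)_j=N(N-1)\cdots(N-j+1)$. For $\alpha,\beta\in\N^n$ we put $|\alpha|=\sum_i\alpha_i$. The symbols $\alpha!$, $(\alpha)_\beta$ and $\binom\alpha\beta$ denote products over the coordinates, and $\beta\le\alpha$ is meant coordinatewise. To a form $f=\sum_{|\beta|=d}f_\beta\x^\beta$ we attach
\[
\bar f=\sum_{|\beta|=d}|f_\beta|\x^\beta,\qquad F(\alpha)=\sum_{|\beta|=d}f_\beta(\alpha)_\beta,\qquad \bar F(\alpha)=\sum_{|\beta|=d}|f_\beta|(\alpha)_\beta .
\]
The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $D$ in Section \ref{kernel}, and only on $d$ in Sections \ref{simulation} and \ref{sharp}.

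\subsection{Duality of the two hierarchies}\label{duality}

Consider the following cones of forms $f$ of degree $d$ in $n$ variables:
\begin{align*}
\CC_r&=\{f:\ (x_1+\dots+x_n)^{r-d}f\text{ has nonnegative coefficients}\},\\
\KK_k&=\{f:\ \|\z\|^{2(k-d)}f(\z^2)\text{ is sos}\}.
\end{align*}
Both sequences are increasing, and $\CC_r\subseteq\KK_r$. The multinomial theorem gives
\begin{equation}\label{coeff}
(x_1+\dots+x_n)^{r-d}f=\sum_{|\alpha|=r}\frac{(r-d)!}{\alpha!}F(\alpha)\,\x^\alpha .
\end{equation}
Hence $f\in\CC_r$ if and only if $F(\alpha)\ge0$ for all $\alpha\in\N^n$ with $|\alpha|=r$. In that case $F(\alpha)\ge0$ also for $|\alpha|\ge r$.

The next lemma is routine conic duality.

\begin{lemma}\label{dual}
Let $r,k\ge d$.
\begin{enumerate}
\item[(a)] A form $f$ of degree $d$ lies in $\KK_k$ if and only if $\Lambda(f(\z^2))\ge0$ for all $\Lambda\in\mathcal P_k$. It suffices to test those $\Lambda$ with $\Lambda(1)=1$.
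\item[(b)] The inequality $\SDP^{(2k)}\ge\LP^{(r)}$ holds for all instances if and only if $\CC_r\subseteq\KK_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Necessity is clear. If $f\notin\KK_k$, there is a functional $\Lambda$ on forms of degree $2k$ that is nonnegative on squares and negative on $\|\z\|^{2(k-d)}f(\z^2)$. For a form $h$ of degree $j<2k$, put $\Lambda(h)=\Lambda(\|\z\|^{2k-j}h)$ if $j$ is even, and $\Lambda(h)=0$ if $j$ is odd. If $h\in\R[\z]_k$ has even part $h_0$ and odd part $h_1$, then $\Lambda(h^2)=\Lambda(h_0^2)+\Lambda(h_1^2)$. This is nonnegative, since homogenizing $h_i^2$ with powers of $\|\z\|^2$ gives a square or $\|\z\|^2$ times a square. Thus $\Lambda\in\mathcal P_k$ and $\Lambda(f(\z^2))<0$. The terms of $\Lambda(1)=\sum_{|\beta|=d}\frac{d!}{\beta!}\Lambda(\z^{2\beta})$ are nonnegative and not all zero, so $\Lambda$ can be normalized.

(b) An element of $\mathcal L_r$ is specified by arbitrary nonnegative values on the monomials of degree $r$, and it satisfies $L(f)=L((\sum_ix_i)^{r-d}f)$. By Farkas' lemma, the restrictions of these $L$ to forms of degree $d$ are exactly the functionals that are nonnegative on $\CC_r$.

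Suppose that $\CC_r\subseteq\KK_k$ and that $\Lambda$ is feasible for \eqref{sdp}. Then $f\mapsto\Lambda(f(\z^2))$ is the restriction of some $L\in\mathcal L_r$. As $L(1)=L((\sum_ix_i)^d)=\Lambda(1)$, this $L$ is feasible for \eqref{lp} with the same objective value. Conversely, let $f\in\CC_r\setminus\KK_k$. By (a), the instance $f_0=f$, $f_1=(\sum_ix_i)^d$, $b_1=1$ has $\SDP^{(2k)}<0\le\LP^{(r)}$.
\end{proof}

\section{Poisson weights of exponential type}\label{kernel}

The Poisson weights $\pi_N(t)=e^{-t^2}t^{2N}/N!$ satisfy $\sum_{N}(N)_j\pi_N(t)=t^{2j}$. They convert falling factorials into powers, and thus $F$ into $f$. However, their Taylor series converge too slowly for our purpose. We show that finitely many of these identities can be kept while the weights are replaced by functions of exponential type.

\begin{prop}\label{weights}
For every integer $D\ge1$ there exist $\sigma>0$ and entire functions $w_N$, $N\in\N$, of exponential type at most $\sigma$, such that $w_N\ge0$ on $\R$ and
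\begin{equation}\label{moments}
\sum_{N\in\N}(N)_j\,w_N(t)=t^{2j}\qquad(t\in\R,\ 0\le j\le D).
\end{equation}
\end{prop}

\begin{proof}
We first give the Poisson weights heavy tails without changing their first $D$ moments. The new weights are large enough to remain nonnegative when their high frequencies are removed.

\emph{Step 1: a comparison function.} Put $A=D+2$ and
\[
V_N(t)=\frac{(1+|t|)^{A-1}}{(1+|t|+|N-t^2|)^{A}} .
\]
Replacing $t$ by $t+s$ changes $1+|t|$ by a factor of at most $1+|s|$, and changes $1+|t|+|N-t^2|$ by a factor of at most $(1+|s|)^2$. Therefore
\begin{equation}\label{temperate}
(1+|s|)^{-3A}V_N(t)\le V_N(t+s)\le(1+|s|)^{3A}V_N(t).
\end{equation}
In particular, $V_N(t)\le(1+|t|)^{3A}(1+N)^{-D-2}$. This bound justifies all the interchanges of sums over $N$ with derivatives and integrals below.

Stirling's formula and the inequalities $1-1/u\le\log u\le2(\sqrt u-1)$ give, for $N\ge1$ and $t\ne0$,
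\begin{equation}\label{stirling}
\frac1{e\sqrt N}\,e^{-(N-t^2)^2/t^2}\le\pi_N(t)\le\frac1{\sqrt N}\,e^{-(|t|-\sqrt N)^2}.
\end{equation}
Since $V_N(\pm\sqrt N)=(1+\sqrt N)^{-1}$, it follows from \eqref{temperate} that $\pi_N\le CV_N$ on $\R$. This is also true for $N=0$. For complex $\zeta$ we have $|\pi_N(\zeta)|=e^{2(\operatorname{Im}\zeta)^2}\pi_N(|\zeta|)$. Cauchy's estimate on the unit circle around $t$, together with \eqref{temperate}, now yields
\begin{equation}\label{pider}
|\pi_N^{(l)}(t)|\le CV_N(t)\qquad(t\in\R,\ 0\le l\le2D+1).
\end{equation}

\emph{Step 2: heavy tails.} Let $\ell_0,\dots,\ell_D$ be the Lagrange polynomials for the nodes $J=\{0,\dots,D\}$. For $a\in\N$ and integers $i\ge-a$, define
\[
\lambda_{a,i}=(1+|i|)^{-A}\quad(i\notin J),\qquad
\lambda_{a,i}=-\sum_{j\ge-a,\ j\notin J}(1+|j|)^{-A}\ell_i(j)\quad(i\in J).
\]
Then $|\lambda_{a,i}|\le C(1+|i|)^{-A}$, and $\sum_{i\ge-a}\lambda_{a,i}Q(i)=0$ for every polynomial $Q$ of degree at most $D$. For $N\in\N$ set
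\[
\nu_{0,N}=\lambda_{0,N},\qquad \nu_{a,N}=a^{-1}\lambda_{a,\lfloor N/a\rfloor-a}\quad(a\ge1).
\]
The block sum $\sum_{s=0}^{a-1}Q(a^2+ia+s)$ is a polynomial in $i$ of degree at most $D$. Hence
\begin{equation}\label{null}
\sum_{N\in\N}(N)_j\,\nu_{a,N}=0\qquad(a\in\N,\ 0\le j\le D).
\end{equation}
The entries $\nu_{a,N}$ are positive outside the set $E_a$, where $E_0=J$ and $E_a=\{N: a^2\le N<a^2+(D+1)a\}$ for $a\ge1$.

Let $\big||t|-a\big|\le3/4$. By \eqref{temperate}, $V_N(t)$ is within a constant factor of $V_N(a)$. We have $V_N(0)=(1+N)^{-A}$. For $a\ge1$, the number $V_N(a)$ is within a constant factor of $a^{-1}(1+|i|)^{-A}$, where $i=\lfloor N/a\rfloor-a$. Consequently,
\begin{equation}\label{nubounds}
|\nu_{a,N}|\le CV_N(t)\quad(N\in\N),\qquad \nu_{a,N}\ge cV_N(t)\quad(N\notin E_a).
\end{equation}
For $N\in E_a$ the Poisson weight itself is large:
\begin{equation}\label{bulk}
\pi_N(t)\ge c\,t^{2D}V_N(t)\quad(a=0),\qquad \pi_N(t)\ge c/a\ge cV_N(t)\quad(a\ge1).
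\end{equation}
The first bound holds because $N\le D$ and $|t|\le1$. The second follows from \eqref{stirling}, because $|N-t^2|\le(D+4)a$ and $|t|\ge a/4$.

Choose a smooth function $\chi\ge0$, supported in $[-3/4,3/4]$, with $\sum_{a\in\mathbb Z}\chi(t-a)=1$. Put
\[
q_N(t)=\chi(t)\big(\pi_N(t)+\varepsilon t^{2D}\nu_{0,N}\big)+\sum_{a\in\mathbb Z\setminus\{0\}}\chi(t-a)\big(\pi_N(t)+\varepsilon\nu_{|a|,N}\big).
\]
By \eqref{null}, the functions $q_N$ satisfy \eqref{moments}. By \eqref{pider}, \eqref{nubounds} and \eqref{bulk}, we can fix $\varepsilon>0$, depending only on $D$, so that for all $N$ and $t$
\begin{equation}\label{qbounds}
q_N(t)\ge c\min\{1,|t|\}^{2D}V_N(t),\qquad |q_N^{(l)}(t)|\le CV_N(t)\quad(0\le l\le2D+1).
\end{equation}

\emph{Step 3: removing high frequencies.} Let $\psi$ be a real even Schwartz function whose Fourier transform $\int\psi(t)e^{-\mathrm i\xi t}\mathrm dt$ is nonnegative, supported in $[-1,1]$, and equal to $1$ near $0$. For $\sigma\ge1$ put $\psi_\sigma(t)=\sigma\psi(\sigma t)$ and $e_N=\psi_\sigma*q_N-q_N$. The mean value theorem, \eqref{qbounds} and \eqref{temperate} give, for $l\le2D$,
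\begin{equation}\label{ebound}
|e_N^{(l)}(t)|\le\int|\psi(s)|\,\big|q_N^{(l)}(t-s/\sigma)-q_N^{(l)}(t)\big|\,\mathrm ds\le\frac C\sigma V_N(t).
\end{equation}
Convolution with $\psi_\sigma$ fixes polynomials. Hence $\sum_N(N)_je_N^{(l)}(t)=0$ for $j\le D$ and $l\le2D$.

Since $\psi(0)>0$, there are real polynomial multiples $\varphi_0,\dots,\varphi_{2D-1}$ of $\psi$ such that the matrix $(\varphi_l^{(i)}(0))_{0\le i,l<2D}$ is the identity. Define
\[
w_N=\psi_\sigma*q_N-\sum_{l=0}^{2D-1}e_N^{(l)}(0)\,\varphi_l .
\]
These functions satisfy \eqref{moments}. Each is bounded and has spectrum in $[-\sigma,\sigma]$, so it is entire of exponential type at most $\sigma$.

It remains to check the sign. The derivatives of $w_N-q_N=e_N-\sum_le_N^{(l)}(0)\varphi_l$ of order less than $2D$ vanish at $0$. By \eqref{ebound} and \eqref{temperate}, those of order at most $2D$ are bounded in absolute value by
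\[
\frac C\sigma\Big(V_N(t)+V_N(0)(1+|t|)^{-3A}\Big)\le\frac C\sigma V_N(t).
\]
Using Taylor's theorem and \eqref{temperate} for $|t|\le1$, we obtain
\[
|w_N(t)-q_N(t)|\le\frac C\sigma\min\{1,|t|\}^{2D}V_N(t)\qquad(t\in\R,\ N\in\N).
\]
By \eqref{qbounds}, all $w_N$ are nonnegative once $\sigma$ is large enough.
\end{proof}

To pass to squares we use two classical results, due to Akhiezer and to Bernstein.

\begin{thm}[see, e.g., {\cite[Theorems 7.5.1 and 11.1.2]{Boas}}]\label{classical}
Let $w$ be an entire function of exponential type at most $\sigma$ that is bounded on $\R$.
\begin{enumerate}
\item[(a)] If $w\ge0$ on $\R$, then $w=|g|^2$ on $\R$ for an entire function $g$ of exponential type at most $\sigma/2$.
\item[(b)] For all $l\in\N$ we have $\sup_\R|w^{(l)}|\le\sigma^l\sup_\R|w|$.
\end{enumerate}
\end{thm}

\begin{lemma}\label{roots}
The functions of Proposition \ref{weights} can be written on $\R$ as $w_N=|g_N|^2$, where $g_N(t)=\sum_{l\ge\min\{N,D\}}g_{N,l}t^l$ and
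\[
|g_{N,l}|\le C(1+N)^{-D/2}\,\frac{\tau^l}{l!},\qquad \tau:=1+\sigma/2 .
\]
\end{lemma}

\begin{proof}
By \eqref{moments} we have $0\le w_N\le1$, so Theorem \ref{classical}(a) provides $g_N$. Let $j=\min\{N,D\}$. Again by \eqref{moments}, $|g_N(t)|^2\le t^{2j}/(N)_j$ on $\R$. Thus $g_N(t)/t^j$ is entire, has type at most $\sigma/2$, and is bounded on $\R$ by $(N)_j^{-1/2}$. Theorem \ref{classical}(b) gives, for $l\ge j$,
\[
|g_{N,l}|\le(N)_j^{-1/2}\frac{(\sigma/2)^{l-j}}{(l-j)!}\le j!\,(N)_j^{-1/2}\frac{\tau^l}{l!}.
\]
Finally, $j!\,(N)_j^{-1/2}\le C(1+N)^{-D/2}$.
\end{proof}

\section{Simulating the RLT hierarchy on the sphere}\label{simulation}

We shall multiply $n$ of the functions $g_N$, each rescaled by about $\sqrt r$, and truncate the Taylor series of the product. The frequencies of such a product lie in a cube of Euclidean radius $O(\sqrt{nr})$, which is the source of the bound. Two lemmas control the truncation error. The first says that a P\'olya certificate tolerates small \emph{relative} changes of the coefficients.

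\begin{lemma}\label{slack}
Let $f\in\CC_r$ and $\delta=(3r)^{-d}$. Then $F(\alpha)\ge\delta\bar F(\alpha)$ for all $\alpha\in\N^n$ with $|\alpha|\ge r+d$.
\end{lemma}

\begin{proof}
The claim is that $f-\delta\bar f\in\CC_{r+d}$, so it suffices to treat $|\alpha|=r+d$. Let $\beta\le\alpha$ with $|\beta|=d$. The polynomial $F-f$ has degree less than $d$, so taking backward differences gives
\[
\beta!\,f_\beta=\sum_{\gamma\le\beta}(-1)^{|\gamma|}\binom\beta\gamma F(\alpha-\gamma).
\]
All the values $F(\alpha-\gamma)$ here are nonnegative, because $|\alpha-\gamma|\ge r$. Therefore
\[
|f_\beta|(\alpha)_\beta\le\sum_{\gamma\le\beta}\binom\alpha\gamma\binom{\alpha-\gamma}{\beta-\gamma}F(\alpha-\gamma).
\]
Summing over $\beta$ with Vandermonde's identity, we find
\[
\bar F(\alpha)\le\sum_{j=0}^d\binom{r+d-j}{d-j}\sum_{\gamma\le\alpha,\ |\gamma|=j}\binom\alpha\gamma F(\alpha-\gamma).
\]
The inner sum equals $\binom rjF(\alpha)$, since $\binom\alpha\gamma(\alpha-\gamma)_\beta=(\alpha)_\beta\binom{\alpha-\beta}\gamma$ and $|\alpha-\beta|=r$. It remains to note that $\sum_j\binom{r+d}{d-j}\binom rj=\binom{2r+d}d\le(3r)^d$.
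\end{proof}

\begin{lemma}\label{cs}
Let $\Lambda\in\mathcal P_k$, $|\beta|=d$ and $0\le j\le2(k-d)$. Then
\[
\sum_{|\gamma|=j}\frac{|\Lambda(\z^{2\beta+\gamma})|}{\gamma!}\le\frac{n^{j/2}}{j!}\Lambda(\z^{2\beta}).
\]
\end{lemma}

\begin{proof}
Write $j=j_1+j_2$ with $0\le j_1,j_2\le k-d$. Let $I$ and $I'$ range over the sequences in $\{1,\dots,n\}$ of lengths $j_1$ and $j_2$, and let $z_I$ be the product of the variables listed in $I$. Then $j!$ times the left-hand side equals
\[
\sum_{I,I'}|\Lambda(\z^{2\beta}z_Iz_{I'})|\le\sum_I\Lambda(\z^{2\beta}z_I^2)^{1/2}\sum_{I'}\Lambda(\z^{2\beta}z_{I'}^2)^{1/2}\le n^{j/2}\Lambda(\z^{2\beta}).
\]
Both steps are instances of the Cauchy--Schwarz inequality. The second also uses $\sum_Iz_I^2=\|\z\|^{2j_1}$ and the corresponding identity for $I'$.
\end{proof}

We can now prove the upper bound in \eqref{main}.

\begin{thm}\label{upper}
For every $d\ge1$ there is a constant $C_d$ with the following property. If $n\ge1$, $r\ge d$ and $k\ge\min\{r,C_d\sqrt{nr}\}$, then $\CC_r\subseteq\KK_k$. Hence every instance of \eqref{gmp} satisfies
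\[
\LP^{(r)}\le\SDP^{(2k)}\le\mathrm{val}.
\]
\end{thm}

\begin{proof}
Put $D=3d+4$; we will take $C_d\ge2D$. Since $\CC_r\subseteq\KK_r$, we may assume $r>k\ge C_d\sqrt{nr}$. In particular, $r\ge n$ and $k\ge2D$. Let $f\in\CC_r$ and $\Lambda\in\mathcal P_k$. By Lemma \ref{dual} it suffices to show that $\Lambda(f(\z^2))\ge0$.

\emph{Step 1: a polynomial that is nonnegative on all of $\N^n$.} Let $\delta=(3r)^{-d}$ and $R=Br$ with $B\ge2$, and put
\[
P(s)=\Big(\frac{2(s-d-R)}R\Big)^{2d+2}.
\]
Write $Y_\lambda$ for a Poisson variable with mean $\lambda$. Its central moment of order $2d+2$ is a polynomial in $\lambda$ of degree $d+1$. Hence $\eta:=\mathbb E\,P(d+Y_R)\le CR^{-d-1}$. We fix $B$, depending only on $d$, so large that $\eta\le\delta/4$. Define
\[
Q(\alpha)=F(\alpha)+\big(2P(|\alpha|)-\delta\big)\bar F(\alpha).
\]
Then $Q\ge0$ on $\N^n$. For $|\alpha|\ge r+d$ this follows from Lemma \ref{slack}. For $|\alpha|<r+d$ it follows from $P(|\alpha|)\ge1$ and $F\ge-\bar F$.

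We split $Q=\sum_{|\beta|=d}Q_\beta$, where
\[
Q_\beta(\alpha)=(\alpha)_\beta\Big(f_\beta+|f_\beta|\big(2P(|\alpha|)-\delta\big)\Big).
\]
Each $Q_\beta$ has degree at most $3d+2=D-2$. Since $R\ge d$, we have
\begin{equation}\label{Qbound}
|Q_\beta(\alpha)|\le C|f_\beta|\prod_{i=1}^n(1+\alpha_i)^{D-2}\qquad(\alpha\in\N^n).
\end{equation}

\emph{Step 2: an identity with entire squares.} With $g_N$ as in Lemma \ref{roots}, let
\[
G_\alpha(\z)=\prod_{i=1}^ng_{\alpha_i}(\sqrt R\,z_i).
\]
Fix $\z\in\R^n$, and let $X$ be a vector of independent Poisson variables with means $Rz_i^2$. By \eqref{moments}, the weights $|G_\alpha(\z)|^2$, $\alpha\in\N^n$, have the same moments as $X$ up to degree $D$. Moreover, $\mathbb E[(X)_\beta h(X)]=R^d\z^{2\beta}\,\mathbb E\,h(X+\beta)$ for every polynomial $h$. Thus
\begin{equation}\label{H}
H_\beta(\z):=\sum_{\alpha\in\N^n}Q_\beta(\alpha)|G_\alpha(\z)|^2
=R^d\z^{2\beta}\Big(f_\beta+|f_\beta|\big(2\,\mathbb E\,P(d+Y_{R\|\z\|^2})-\delta\big)\Big).
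\end{equation}
The expectation is a polynomial in $\|\z\|^2$, and $H_\beta$ is a polynomial of degree at most $6d+4\le k$. Under $\Lambda$ we may replace $\|\z\|^2$ by $1$. As $2\eta\le\delta/2$ and $\Lambda(\z^{2\beta})\ge0$, we get
\begin{equation}\label{LH}
\Lambda(H_\beta)\le R^d\Lambda(\z^{2\beta})\Big(f_\beta-\frac\delta2|f_\beta|\Big).
\end{equation}

\emph{Step 3: truncation.} Let $T_\alpha$ be the Taylor polynomial of $G_\alpha$ of total degree $k$. On $\R^n$, the function $|T_\alpha|^2$ is a sum of two squares of real polynomials of degree at most $k$. By Lemma \ref{roots}, the coefficients of $\z^\gamma$ in $|G_\alpha|^2$ and in $|T_\alpha|^2$ are both bounded in absolute value by
\[
C^n\prod_{i=1}^n(1+\alpha_i)^{-D}\ \frac{(2\tau\sqrt R)^{|\gamma|}}{\gamma!}.
\]
In view of \eqref{Qbound} and $\sum_N(1+N)^{-2}<\infty$, the series in \eqref{H} may be expanded term by term. For the same reason,
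\[
S_\beta:=\sum_{\alpha\in\N^n}Q_\beta(\alpha)|T_\alpha|^2
\]
converges in $\R[\z]_{2k}$, and the coefficient of $\z^\gamma$ in $S_\beta$ has absolute value at most $C^n|f_\beta|(2\tau\sqrt R)^{|\gamma|}/\gamma!$.

Since $|T_\alpha|^2$ and $|G_\alpha|^2$ agree up to degree $k$, the difference $S_\beta-H_\beta$ consists exactly of the terms of $S_\beta$ of degree greater than $k$. Furthermore, $Q_\beta(\alpha)\ne0$ implies $\alpha\ge\beta$, and then $\z^\beta$ divides $T_\alpha$ by Lemma \ref{roots}. So all these terms are divisible by $\z^{2\beta}$. Using $(2\beta+\gamma)!\ge\gamma!$ and Lemma \ref{cs}, we obtain
\begin{align}
|\Lambda(S_\beta-H_\beta)|&\le C^n|f_\beta|(4\tau^2R)^d\Lambda(\z^{2\beta})\sum_{j>k-2d}\frac{(2\tau\sqrt{nR})^j}{j!}\notag\\
&\le R^d|f_\beta|\Lambda(\z^{2\beta})\cdot C^n2^{-k}e^{4\tau\sqrt{nR}}.\label{tail}
\end{align}
Each of $n$, $\sqrt{nR}$ and $\log(2/\delta)$ is at most $C\sqrt{nr}$. Hence, if $C_d$ is large enough, then $C^n2^{-k}e^{4\tau\sqrt{nR}}\le\delta/2$. Now \eqref{LH} and \eqref{tail} give $\Lambda(S_\beta)\le R^df_\beta\Lambda(\z^{2\beta})$. Summing over $\beta$,
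\[
R^d\Lambda(f(\z^2))\ge\sum_{|\beta|=d}\Lambda(S_\beta)=\sum_{\alpha\in\N^n}Q(\alpha)\Lambda(|T_\alpha|^2)\ge0. \qedhere
\]
\end{proof}

\section{Sharpness of the comparison}\label{sharp}

For the lower bound we shrink a hard polynomial into a neighborhood of a vertex. Scaling arguments of this kind were used by Reznick \cite{Rez05}, and for copositive matrices by Dickinson et al.\ \cite{DDGH}, to show that no fixed multiplier certifies all nonnegative forms. We need a quantitative version that is uniform in the number of variables.

Let $n_0\le n-1$, and let $p=\sum_\beta p_\beta\y^\beta$ be a polynomial of degree at most $d$ in $n_0$ variables. For $\rho>0$, let $p^{[\rho]}$ be the form of degree $d$ in $n$ variables that agrees on $\Delta_{n-1}$ with
\[
p(x_1/\rho^2,\dots,x_{n_0}/\rho^2).
\]
Apply \eqref{coeff} to each homogeneous part of $p$. For $\rho^2=\lambda/r$, this shows that $p^{[\rho]}\in\CC_r$ whenever
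\begin{equation}\label{polya}
\sum_\beta p_\beta\,\frac{r^{|\beta|}}{(r)_{|\beta|}}\,\frac{(\alpha)_\beta}{\lambda^{|\beta|}}\ge0\qquad\text{for all }\alpha\in\N^{n_0}.
\end{equation}

\begin{lemma}\label{zoom}
For every $d\ge1$ and $\theta\in(0,1)$ there is $c_0=c_0(d,\theta)>0$ with the following property. Suppose that $p(\bu^2)\le\Gamma(1+\|\bu\|^2)^d$ on $\R^{n_0}$, and that
\[
\ell\ge d,\qquad \rho\le c_0,\qquad k\le c_0\ell/\rho,\qquad p^{[\rho]}\in\KK_k .
\]
Then there is an sos polynomial $h$ of degree at most $2\ell$ such that $|p(\bu^2)-h(\bu)|\le\Gamma\theta^\ell$ for $\|\bu\|\le1$.
\end{lemma}

\begin{proof}
Let $T\ge2$ be a constant to be chosen, and put $c_0=1/(2T)$. On the sphere we have $p^{[\rho]}(\z^2)=\|\mathbf s(\z)\|^2$, where $\mathbf s$ is a vector of real polynomials of degree at most $k$. For $\|\bu\|<1/\rho$ let
\[
\mathbf S(\bu)=\mathbf s\big(\rho\bu,0,\dots,0,\sqrt{1-\rho^2\|\bu\|^2}\big),
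\]
so that $\|\mathbf S(\bu)\|^2=p(\bu^2)$. Let $\mathbf S_j$ be the homogeneous part of degree $j$ of the Taylor series of $\mathbf S$ at $0$.

Fix real unit vectors $\bv$ and $\mathbf w$, and consider the trigonometric polynomial
\[
\Phi(\zeta)=\big\langle\mathbf w,\mathbf s(\bv\sin\rho\zeta,0,\dots,0,\cos\rho\zeta)\big\rangle .
\]
For real $\zeta$ we have $\Phi(\zeta)^2\le\Gamma(1+\zeta^2)^d$, because $|\sin\rho\zeta|\le\rho|\zeta|$. The function $e^{\mathrm ik\rho\zeta}\Phi(\zeta)/(\zeta+\mathrm i)^d$ is bounded and holomorphic in the upper half-plane. By the Phragm\'en--Lindel\"of principle, its modulus there is at most $\sqrt\Gamma$. By symmetry,
\[
|\Phi(\zeta)|\le\sqrt\Gamma(1+|\zeta|)^de^{k\rho|\zeta|}\qquad(\zeta\in\mathbb C).
\]
The function $t\mapsto\langle\mathbf w,\mathbf S(t\bv)\rangle=\Phi(\rho^{-1}\arcsin\rho t)$ is holomorphic for $|t|<1/\rho$, and $|\rho^{-1}\arcsin\rho t|\le2|t|$ there. Since $T<1/\rho$ and $2k\rho T\le\ell$, Cauchy's estimate on $|t|=T$ gives
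\[
\|\mathbf S_j(\bv)\|\le\sqrt\Gamma(3T)^de^{\ell}T^{-j}.
\]
For $\|\bu\|\le1$ it follows that $\|\mathbf S(\bu)-\sum_{j\le\ell}\mathbf S_j(\bu)\|\le\sqrt\Gamma\,\varepsilon$, where
\[
\varepsilon=2\cdot3^de^\ell T^{d-\ell-1}\le2\cdot3^d\big(eT^{-1/d}\big)^\ell .
\]
Here we used $\ell+1-d\ge\ell/d$. Let $h=\|\sum_{j\le\ell}\mathbf S_j\|^2$. On the unit ball $\|\mathbf S\|\le2^{d/2}\sqrt\Gamma$, so $|p(\bu^2)-h(\bu)|\le\Gamma\varepsilon(2^{1+d/2}+\varepsilon)$. This is at most $\Gamma\theta^\ell$ if $T$ is large in terms of $d$ and $\theta$.
\end{proof}

The dependence on $n$ will come from the following degree lower bound of Grigoriev and Schoenebeck.

\begin{thm}[\cite{Gri,Sch}]\label{xor}
There are constants $\omega\in\N$ and $\delta_0>0$ such that, for all large $N$, there is a system of $M=\omega N$ equations $\xi_i\xi_j\xi_l=\pm1$ (with $i,j,l$ distinct) in $\xi\in\{\pm1\}^N$ with the following properties. Let $Z(\xi)$ be the number of equations satisfied by $\xi$.
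\begin{enumerate}
\item[(a)] $Z(\xi)\le2M/3$ for all $\xi$.
\item[(b)] There is a linear functional $\tilde{\mathbb E}$ on the functions $\{\pm1\}^N\to\R$ of degree at most $\delta_0N$ such that $\tilde{\mathbb E}1=1$, $\tilde{\mathbb E}Z=M$, and $\tilde{\mathbb E}\phi^2\ge0$ whenever $\deg\phi\le\delta_0N/2$.
\end{enumerate}
\end{thm}

\begin{thm}\label{lower}
If $d\ge3$ and $n\ge3$, or if $d=2$ and $n\ge5$, then
\[
\kappa_{n,d}(r)\ge c_d\min\{r,\sqrt{nr}\}\qquad(r\ge d),
\]
where $c_d>0$ depends only on $d$. In all other cases $\kappa_{n,d}(r)=d$.
\end{thm}

\begin{proof}
In the other cases $f(\z^2)$ is sos whenever $f\ge0$ on $\Delta_{n-1}$. This is trivial for $d=1$, classical for $n\le2$, and Diananda's theorem \cite{Dia} for $d=2$ and $n\le4$. So $\CC_r\subseteq\KK_d$. For the lower bound we construct forms in $\CC_r\setminus\KK_k$ and apply Lemma \ref{dual}(b).

\emph{Step 1: the bound $c\sqrt r$.} If $d\ge3$, let $n_0=2$, $d_0=3$ and
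\[
\hat p=y_1^2y_2+y_1y_2^2-3y_1y_2+1 .
\]
If $d=2$, let $n_0=4$, $d_0=2$ and
\[
\hat p=(y_1+y_2+y_3+y_4+1)^2-4(y_1y_2+y_2y_3+y_3y_4+y_4+y_1).
\]
Then $\hat p(\bu^2)$ is the dehomogenized Motzkin form or Horn form, respectively. It is nonnegative but not sos; see \cite{Rez00}. Fix $\varepsilon>0$ so small that $p(\bu^2)$ is still not sos, where $p=\hat p+\varepsilon(1+\sum_iy_i)^{d_0}$.

Let $r\ge\lambda\ge1$ and $\y=\alpha/\lambda$. The left-hand side of \eqref{polya} differs from $p(\y)$ by at most $C\lambda^{-1}(1+\sum_iy_i)^{d_0}$. So we can fix $\lambda$ such that $p^{[\rho]}\in\CC_r$ for all $r\ge\lambda$, where $\rho^2=\lambda/r$.

On the other hand, $p(\bu^2)$ has positive distance from the sos polynomials of degree at most $2d$, in the supremum norm on the unit ball. Apply Lemma \ref{zoom} with $\ell=d$ and a sufficiently small fixed $\theta$. It shows that $p^{[\rho]}\notin\KK_k$ if $\rho\le c_0$ and $k\le c_0d/\rho$. Thus $\kappa_{n,d}(r)\ge c\sqrt r$ for $r\ge C$. After decreasing $c$, this holds for all $r\ge d$.

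\emph{Step 2: many variables.} Take a system as in Theorem \ref{xor} with $n_0:=4M\le n-1$, and form its conflict graph, as in \cite{FGLSS}. A vertex is an equation together with one of the four satisfying assignments of its three variables. Two vertices are adjacent if they give different values to some variable. By Theorem \ref{xor}(a), stable sets have at most $2M/3$ vertices. If $A$ is the adjacency matrix, the theorem of Motzkin and Straus \cite{MS} therefore gives
\[
M\,\y^T(A+I)\y\ge\frac32\Big(\sum_vy_v\Big)^2\qquad(\y\in\R^{n_0}_+).
\]
Let
\[
p(\y)=M\,\y^T(A+I)\y-3\sum_vy_v+\frac74,\qquad \lambda=5M,\qquad \rho^2=\frac\lambda r .
\]
For $\alpha\in\N^{n_0}$ we have $\alpha^T(A+I)\alpha\ge|\alpha|$. With $s=|\alpha|/\lambda$, the left-hand side of \eqref{polya} is therefore
\[
\frac r{r-1}\cdot\frac{M\big(\alpha^T(A+I)\alpha-|\alpha|\big)}{\lambda^2}-3s+\frac74\ \ge\ \frac32s^2-\frac{16}5s+\frac74\ >\ 0 .
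\]
Hence $p^{[\rho]}\in\CC_r$.

Put $\ell=\lfloor\delta_0N/6\rfloor$, and fix $\theta\in(0,1)$ with $\theta^{\delta_0/6}\le1/2$. There is $N_0=N_0(d)$ such that, for $N\ge N_0$, Theorem \ref{xor} applies and
\begin{equation}\label{choice}
\ell\ge d,\qquad 2^{N/2}\cdot2M\theta^\ell<1/4 .
\end{equation}
Let $N\ge N_0$ and $c_0=c_0(d,\theta)$. Suppose that $\rho\le c_0$, $k\le c_0\ell/\rho$ and $p^{[\rho]}\in\KK_k$. Lemma \ref{zoom}, with $\Gamma=2M$, gives an sos polynomial $h$ of degree at most $2\ell$ with $|p(\bu^2)-h(\bu)|\le2M\theta^\ell$ on the unit ball.

For a vertex $v$, let $u_v(\xi)=M^{-1/2}$ if $\xi$ extends the assignment of $v$, and let $u_v(\xi)=0$ otherwise. Each $u_v$ has degree $3$, and $\|\bu(\xi)\|^2=Z(\xi)/M\le1$. The support of $\bu(\xi)$ is a stable set, so $p(\bu(\xi)^2)=\frac74-2Z(\xi)/M$. The function
\[
\phi(\xi)=h(\bu(\xi))-p(\bu(\xi)^2)
\]
has degree at most $6\ell\le\delta_0N$, and Theorem \ref{xor}(b) gives $\tilde{\mathbb E}\phi\ge1/4$. By the Cauchy--Schwarz inequality, $\tilde{\mathbb E}$ is at most $1$ in absolute value on every monomial of degree at most $6\ell$. By Parseval's identity, the absolute values of the coefficients of the multilinear expansion of $\phi$ sum to at most $2^{N/2}\max|\phi|$. Hence $\tilde{\mathbb E}\phi\le2^{N/2}\cdot2M\theta^\ell$, which contradicts \eqref{choice}. We have shown that
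\[
\kappa_{n,d}(r)>c_0\ell/\rho\ge c\sqrt{Nr}\qquad\text{if }N\ge N_0,\quad4\omega N\le n-1,\quad5\omega N\le c_0^2r .
\]

Finally, take $N=\lfloor c_1\min\{n,r\}\rfloor$, with $c_1=c_1(d)$ so small that the last two conditions hold. If $N\ge N_0$, we obtain $\kappa_{n,d}(r)\ge c\sqrt{r\min\{n,r\}}$, which is the claim. If $N<N_0$, then $\min\{n,r\}\le C$, and the claim follows from Step 1.
\end{proof}

\section{Concluding remarks}\label{conclusion}

We finish by relating \eqref{main} to earlier convergence results. Solving for $r$ in Theorem \ref{upper} gives the following.

\begin{cor}\label{rates}
For every instance of \eqref{gmp} and every $k\ge d$,
\[
0\le\mathrm{val}-\SDP^{(2k)}\le\mathrm{val}-\LP^{(r)},\qquad\text{where }r=\max\Big\{k,\Big\lfloor\frac{k^2}{C_d^2n}\Big\rfloor\Big\}.
\]
In particular, an RLT error of order $O(r^{-a})$ implies a Lasserre error of order $O(k^{-2a})$. If the RLT bound is exact at level $r$, then the Lasserre bound is exact at level $\lceil C_d\sqrt{nr}\rceil$.
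\end{cor}

Suppose that a dual optimal solution exists. The constant in the $O(1/r)$ estimate of \cite[Theorem 5]{KdK} depends on $d$, on that solution and on the normalized coefficients of the $f_i$, but not otherwise on $n$. Corollary \ref{rates} turns it into an $O(n/k^2)$ estimate for \eqref{sdp}. Likewise, for minimizing a form $f$ over the simplex, \cite[Theorem 1.3]{dKLP} yields
\[
f_{\min}-\SDP^{(2k)}\le C_d'\min\Big\{\frac1k,\frac n{k^2}\Big\}(f_{\max}-f_{\min}).
\]
For forms on the sphere that are even in each variable, this improves the bound of Fang and Fawzi \cite{FF} by a factor of order $n$. For fixed $n$ and $k\to\infty$, the worst-case bound of \cite{Blo} is stronger.

The doubling of the exponent in Corollary \ref{rates} is attained by a fixed instance. Related rates for the Motzkin and Choi--Lam forms on the cube are announced in \cite[Theorems 2.15 and 2.17]{Blo}.

\begin{prop}
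Let $g$ be a form of degree $d$ in $n-1$ variables that is positive on $\Delta_{n-2}$, and suppose that $g(\bu^2)$ is not sos. For the problem of minimizing $f=g(x_1,\dots,x_{n-1})$ over $\Delta_{n-1}$ we have
\[
\mathrm{val}-\LP^{(r)}=\Theta(r^{-d}),\qquad \mathrm{val}-\SDP^{(2k)}=\Theta(k^{-2d}).
\]
\end{prop}

\begin{proof}
Here $\mathrm{val}=0$, and \eqref{coeff} gives $\LP^{(r)}=\min_{|\alpha|=r}F(\alpha)/(r)_d$. The polynomial $F$ depends only on $(\alpha_1,\dots,\alpha_{n-1})$. By P\'olya's theorem applied to $g$, it is negative at only finitely many points of $\N^{n-1}$. There is at least one such point, because $g$ has a negative coefficient and $F(\beta)=\beta!\,g_\beta$ for $|\beta|=d$. So $\LP^{(r)}$ is a fixed negative multiple of $1/(r)_d$ for large $r$. Corollary \ref{rates} then gives the upper bound on the Lasserre error.

For the lower bound, let $p=g+1$. Then $p(\bu^2)$ is not sos, since its leading form is not. Lemma \ref{zoom}, with $\ell=d$ and $\theta$ small, shows that $p^{[\rho]}=\rho^{-2d}f+(\sum_ix_i)^d$ is not in $\KK_k$ for $\rho=c_0/k$. By Lemma \ref{dual}(a), $\SDP^{(2k)}<-(c_0/k)^{2d}$.
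\end{proof}

Small perturbations of the Horn and Motzkin forms provide examples with $(n,d)=(6,2)$ and $(n,d)=(4,3)$.

For $d=2$, the cones $\CC_{r+2}$ and $\KK_{k+2}$ are the inner approximations $\CC^{(r)}_n$ and $\KK^{(k)}_n$ of the copositive cone from \cite{dKP} and \cite{Par}. Thus, for $n\ge5$, the least $k$ with $\CC_n^{(r)}\subseteq\KK_n^{(k)}$ satisfies
\[
k+2=\Theta\big(\min\{r+2,\sqrt{n(r+2)}\}\big),
\]
with absolute constants. The same holds for Schm\"udgen-type certificates on the simplex, since these define the same cones \cite[Theorem 3.1]{LV}.

The constant $C_d$ in Theorem \ref{upper} depends on the type $\sigma$ in Proposition \ref{weights}. We have not determined its optimal growth with $d$.

\begin{thebibliography}{99}

\bibitem{Blo} A.~Taveira Blomenhofer, S.~Gribling, D.~Henrion, M.~Korda, P.~Kumar, V.~Magron, L.~Slot, L.~F. Vargas and J.~Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638, 2026.

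\bibitem{Boas} R.~P. Boas. \emph{Entire Functions}. Academic Press, 1954.

\bibitem{Dia} P.~H. Diananda. On non-negative forms in real variables some or all of which are non-negative. \emph{Proc. Cambridge Philos. Soc.}, 58:17--25, 1962.

\bibitem{DDGH} P.~J.~C. Dickinson, M.~D\"ur, L.~Gijben and R.~Hildebrand. Scaling relationship between the copositive cone and Parrilo's first level approximation. \emph{Optim. Lett.}, 7:1669--1679, 2013.

\bibitem{FF} K.~Fang and H.~Fawzi. The sum-of-squares hierarchy on the sphere and applications in quantum information theory. \emph{Math. Program.}, 190:331--360, 2021.

\bibitem{FGLSS} U.~Feige, S.~Goldwasser, L.~Lov\'asz, S.~Safra and M.~Szegedy. Interactive proofs and the hardness of approximating cliques. \emph{J. ACM}, 43:268--292, 1996.

\bibitem{Gri} D.~Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. \emph{Theoret. Comput. Sci.}, 259:613--622, 2001.

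\bibitem{KdK} F.~Kirschner and E.~de Klerk. Convergence rates of RLT and Lasserre-type hierarchies for the generalized moment problem over the simplex and the sphere. arXiv:2103.02924, 2021.

\bibitem{dKLP} E.~de Klerk, M.~Laurent and P.~A. Parrilo. A PTAS for the minimization of polynomials of fixed degree over the simplex. \emph{Theoret. Comput. Sci.}, 361:210--225, 2006.

\bibitem{dKP} E.~de Klerk and D.~V. Pasechnik. Approximation of the stability number of a graph via copositive programming. \emph{SIAM J. Optim.}, 12:875--892, 2002.

\bibitem{Las} J.~B. Lasserre. A semidefinite programming approach to the generalized problem of moments. \emph{Math. Program.}, 112:65--92, 2008.

\bibitem{Lau} M.~Laurent. A comparison of the Sherali--Adams, Lov\'asz--Schrijver, and Lasserre relaxations for 0--1 programming. \emph{Math. Oper. Res.}, 28:470--496, 2003.

\bibitem{LV} M.~Laurent and L.~F. Vargas. On the exactness of sum-of-squares approximations for the cone of $5\times5$ copositive matrices. arXiv:2205.05381, 2022.

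\bibitem{Lor} G.~G. Lorentz. The degree of approximation by polynomials with positive coefficients. \emph{Math. Ann.}, 151:239--251, 1963.

\bibitem{MS} T.~S. Motzkin and E.~G. Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canad. J. Math.}, 17:533--540, 1965.

\bibitem{Par} P.~A. Parrilo. \emph{Structured Semidefinite Programs and Semialgebraic Geometry Methods in Robustness and Optimization}. PhD thesis, California Institute of Technology, 2000.

\bibitem{Rez00} B.~Reznick. Some concrete aspects of Hilbert's 17th problem. \emph{Contemp. Math.}, 253:251--272, 2000.

\bibitem{Rez05} B.~Reznick. On the absence of uniform denominators in Hilbert's 17th problem. \emph{Proc. Amer. Math. Soc.}, 133:2829--2834, 2005.

\bibitem{Sch} G.~Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. In \emph{Proc. 49th IEEE FOCS}, 593--602, 2008.

\bibitem{Slot} L.~Slot. Sum-of-squares hierarchies for polynomial optimization and the Christoffel--Darboux kernel. \emph{SIAM J. Optim.}, 32:2612--2635, 2022.

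\bibitem{Tay} J.~Taylor. Dice enterprises and polynomial approximation: uniform query tails. arXiv:2610.38964, 2026.

\end{thebibliography}

\end{document}
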